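# Which Prices Make Look-Ahead Useful? Instance-Optimal Competitive Ratios for Online Covering With Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Existing guarantees for online covering with switching costs and look-ahead describe the prices by a single number, the coefficient ratio. This number becomes infinite as soon as one resource is free for one time-slot. We ask what the best competitive ratio is for a given sequence of prices. For every price sequence with at least five resources and every look-ahead window size, we show that it is $1+\Theta(1/\Lambda+H)$, with absolute constants. Here, $\Lambda$ is the least cost of keeping some resource switched on across a window, and $H$ is the largest $h$ such that $2^h$ resources are all cheap during $h$ consecutive windows. The lower bound holds even if all prices are announced in advance. The upper bound is attained by one parameter-free algorithm that sees prices only through the look-ahead window. When each resource has many copies, we also determine the limiting optimal ratio exactly, as the value of a linear program over restart schedules.**

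***Index Terms*— Competitive analysis, instance optimality, look-ahead, online covering, switching costs.**

## I. Introduction

Online covering with switching costs models the provisioning of servers, generators and other resources. In each time-slot, a decision maker must hold enough of $N$ resources to satisfy the current constraints. It pays $c_n(t)$ per unit of resource $n$ held and $w_n$ per unit switched on. With look-ahead $K$, it also sees the inputs of the next $K$ slots.

The known guarantees depend on $N$, $K$ and the coefficient ratio $r_{\rm co}=\max_{n,t}w_n/c_n(t)$. Averaging Fixed Horizon Control (AFHC) has competitive ratio at most $1+r_{\rm co}/(K+1)$ [2]. The regularization method (REG) attains $O(\log N)$ without look-ahead [3]. Shi, Lin and Jiao [1] combine the two ideas in Regularization with Look-Ahead (RLA), whose ratio is $1+O(\min\{1,r_{\rm co}/(K+1)\}\log N)$. They also prove a lower bound of $1+\Omega(\min\{\log N,r_{\rm co}/(K+1)\})$.

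That lower bound uses prices under which *every* resource attains the coefficient ratio at *every* time. However, a large coefficient ratio may come from one slot of free solar power, or from one resource that is slow to start. The existing bounds do not say whether such prices are hard. This suggests the following question: *for a given sequence of prices, how much is look-ahead worth?*

We answer it with two parameters of the prices, the *relay cost* $\Lambda$ and the *depth* $H$. Both can be computed in polynomial time.

Our first contribution is a lower bound of $1+\frac1{24}(1/\Lambda+H)$ for every price sequence with $N\ge5$ (Sec. III). The difficulty is that the adversary cannot choose the prices. It must create a long-lasting tie between two courses of action using the constraints alone.

Our second contribution is an algorithm, Price-Adaptive Look-Ahead (PALA), with ratio $1+O(1/\Lambda+H)$ on every price sequence (Secs. IV and V). Hence, knowing all future prices can reduce the excess of the ratio over 1 by at most a constant factor. The guarantee is always $1+O(\min\{\log N,r_{\rm co}/(K+1)\})$, which removes the extra logarithm in the bound for RLA, and it can be far smaller. For example, there are periodic prices on which the ratio of PALA is arbitrarily close to 1, while those of AFHC, REG and RLA are all at least $2-o(1)$ (Sec. VIII).

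Our third contribution is an exact formula for the optimal ratio in the limit of many copies of each resource (Sec. VI). In this limit, no online algorithm beats fixed horizon control with suitably distributed restart times.

The closest work is [1], whose halving adversary we reuse for the term $H$. Restarting at random times appears in [4], and our accounting of the loss at a restart extends that of [2]. Multiplicative growth from a small additive seed is standard in online covering [3], [5]. Logarithmic ratios independent of the constraint coefficients are obtained, without look-ahead, in [6], [7]. Grouping slots until the holding cost matches the switching cost is used in [8]. Our lower bound also uses the convex program of Eisenberg and Gale [9]. We know of no earlier characterization of the competitive ratio for each price sequence.

## II. Problem Formulation

### A. Covering With Switching Costs

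There are $N$ resources and $T\ge K+2$ slots. All intervals $[s,t]$ of slots are integer intervals. We assume $w_n>0$ and $0\le c_n(t)<\infty$. As in [1, Sec. VII], the constraints have general coefficients: the feasible set at time $t$ is a non-empty polyhedron
$$\mathbb X(t)=\Big\{x\in\mathbb R_+^N:\ \sum_n b_{mn}(t)x_n\ge a_m(t)\text{ for all }m\Big\},$$
where $b_{mn}(t)$ and $a_m(t)$ are non-negative reals. A slot may have no constraint. Capacities and unit coefficients are discussed in Sec. VII.

We rescale each resource so that its switching-cost coefficient is 1. Its price then becomes $p_n(t)=c_n(t)/w_n$. We call $P=(p_n(t))_{n,t}$ the *tariff*, and write $p_n(J)=\sum_{t\in J}p_n(t)$.

For a trajectory $x$ and an interval $J=[s,u]$, the cost of $x$ on $J$, *started from zero*, is
$$\mathrm{Cost}_J(x)=\sum_n\Big(x_n(s)+\sum_{t=s+1}^{u}[x_n(t)-x_n(t-1)]^++\sum_{t=s}^u p_n(t)x_n(t)\Big).$$
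We write $\mathrm{Cost}_J(x_n)$ for the $n$-th summand, and omit $J$ when $J=[1,T]$. These functions are convex and positively homogeneous, and hence subadditive. Define the *carry-over* $\kappa_x(t)=\sum_n\min\{x_n(t-1),x_n(t)\}$. For $s<t\le u$,
$$\mathrm{Cost}_{[s,t-1]}(x)+\mathrm{Cost}_{[t,u]}(x)=\mathrm{Cost}_{[s,u]}(x)+\kappa_x(t).\tag{1}$$

A *run* $R=(n,I)$ is the trajectory that holds one unit of resource $n$ during the interval $I$, and nothing else. Its cost is $g(R)=1+p_n(I)$. Split each coordinate of $x$ into level sets, and each level set into maximal intervals. This expresses $x$ as a finite sum $\sum_R\alpha_RR$ with $\alpha_R\ge0$, such that for all $J$ and $t$,
$$\mathrm{Cost}_J(x)=\sum_{R=(n,I):\,I\cap J\ne\emptyset}\alpha_R\big(1+p_n(I\cap J)\big),\qquad \kappa_x(t)=\sum_{R=(n,I):\,t-1,t\in I}\alpha_R.\tag{2}$$

### B. Look-Ahead Model and Performance Metric

An online algorithm chooses $x(t)\in\mathbb X(t)$ after seeing the prices and constraints up to slot $t+K$. Let $x^*$ be an optimal offline trajectory, and let $\mathrm{OPT}=\mathrm{Cost}(x^*)$.

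For an algorithm $\pi$, let $\mathrm{CR}^\pi(P)$ be the worst-case ratio of its cost to $\mathrm{OPT}$ over all constraint sequences, with the tariff fixed to $P$. Our object of study is
$$\mathrm{CR}^*(P)=\inf_\pi\mathrm{CR}^\pi(P).$$
The infimum includes algorithms designed for $P$, which in effect know all prices in advance.

Randomization does not change this quantity. If a randomized algorithm is replaced by its expected decision, the result is a deterministic online algorithm. By convexity, it is feasible and costs no more than the original does in expectation.

### C. Two Parameters of a Tariff

A *relay* from slot $s$ to slot $t>s$ consists of times $s=s_0<s_1<\dots<s_d=t$ and runs $(n_i,[s_{i-1},s_i])$, $1\le i\le d$, called *legs*. Consecutive legs share one slot. Let $\Lambda(s,t)$ be the least total cost of the legs of such a relay, and let $\Lambda(s,s)=0$.

Truncating a relay shows that $\Lambda(s,t)$ is monotone under inclusion of intervals. Concatenating relays shows that, for $s\le t\le u$,
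$$\Lambda(s,u)\le\Lambda(s,t)+\Lambda(t,u).\tag{3}$$
Also, $1\le\Lambda(s,t)\le1+p_n([s,t])$ for all $n$ and all $s<t$.

*Definition 1:* The **relay cost** of $P$ is
$$\Lambda=\min_{1\le s\le T-K-1}\Lambda(s,s+K+1).$$
The **depth** $H$ of $P$ is the largest integer $h\ge1$ for which some interval $J$ of $h(K+1)+1$ slots has $p_n(J)\le1$ for at least $2^h$ resources $n$. If there is no such $h$, then $H=0$.

The relay cost is found by shortest-path computations, and the depth by counting. Since $p_n(t)\ge1/r_{\rm co}$, we have $\Lambda\ge1+(K+2)/r_{\rm co}$ and $H(K+1)\le r_{\rm co}$. Thus, for $N\ge2$,
$$\frac1\Lambda+H\le2\min\Big\{\log_2N,\ \frac{r_{\rm co}}{K+1}\Big\}.\tag{4}$$

## III. A Lower Bound

**Theorem 1:** *For every tariff with $N\ge5$ and every $K\ge0$,*
$$\mathrm{CR}^*(P)\ \ge\ \max\Big\{1+\frac1{4\Lambda},\ \frac{H+2}4\Big\}\ \ge\ 1+\frac1{24}\Big(\frac1\Lambda+H\Big).\tag{5}$$

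The two terms describe different obstacles.

(i) A cheap relay allows an input just beyond the window to determine which decision is correct now. The algorithm must then guess once.

(ii) A large depth allows the adversary to force many wrong guesses while the offline solution pays only once.

(iii) Some condition on $N$ is needed. If $N=1$ and $p_1(t)\ge1$ for all $t$, holding exactly the current demand is optimal, although $\Lambda$ is finite.

*Proof of Theorem 1:* It suffices to consider deterministic algorithms.

**Instances for the relay cost.** Fix a relay of cost $\Lambda$ from $s_0$ to $s_d=s_0+K+1$, with legs $(n_i,I_i)$, where $I_i=[s_{i-1},s_i]$. We distribute its cost over the slots. For $t\in I_i$, let
$$\beta_i(t)=p_{n_i}(t)+\tfrac12\mathbf 1\{t\text{ is an endpoint of }I_i\}.$$
Let $\beta(t)=\sum_{i:t\in I_i}\beta_i(t)$. Then $\sum_t\beta(t)=\Lambda$ and $\beta(s_d)\ge\frac12$.

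For each $t\in[s_0,s_d]$, at most four legs contain $t$ or are adjacent to a leg containing $t$. Since $N\ge5$, we can choose a *substitute* resource $\nu(t)$ used by none of these legs.

For each resource $n$, group the slots with $\nu(t)=n$, placing two slots in the same group if no leg of resource $n$ lies between them. If $J$ is the smallest interval containing a group, we call $(n,J)$ a *span*. Define
$$\Phi(x)=\sum_{\text{spans }(n,J)}\mathrm{Cost}_J(x_n).$$

The next lemma says that nothing is saved by sharing a resource among legs and spans. The lemma after it says that the substitutes can be scaled to tie with the relay in every slot, whatever their prices are. The proofs are in Appendices A and B.

*Lemma 1:* Every trajectory satisfies $\mathrm{Cost}(x)\ge\sum_i\mathrm{Cost}_{I_i}(x_{n_i})+\Phi(x)$.

*Lemma 2:* There is a trajectory $v$ supported on the spans such that $v_t:=v_{\nu(t)}(t)>0$ whenever $\beta(t)>0$, $\Phi(v)=\Lambda$, and
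$$\Phi(x)\ge\sum_{t:\beta(t)>0}\beta(t)\,\frac{x_{\nu(t)}(t)}{v_t}\quad\text{for all }x\ge0.$$

For each $t\in[s_0,s_d]$ with $\beta(t)>0$ and each leg $i$ containing $t$, impose
$$x_{n_i}(t)+x_{\nu(t)}(t)/v_t\ge1.\tag{6}$$
Instance 1 has the additional constraint $x_{n_d}(s_d)\ge1$. Instance 2 instead has $x_{\nu(s_d)}(s_d)\ge v_{s_d}$. There are no other constraints.

**Offline cost.** The relay is feasible for Instance 1, and $v$ is feasible for Instance 2. Hence $\mathrm{OPT}\le\Lambda$ in both.

**Online cost.** Let $\xi(t)=\min_{i:t\in I_i}x_{n_i}(t)$ and $\zeta(t)=x_{\nu(t)}(t)/v_t$. The switching part of $\mathrm{Cost}_{I_i}(x_{n_i})$ is at least the larger of the two endpoint values. Therefore,
$$\mathrm{Cost}_{I_i}(x_{n_i})\ge\sum_{t\in I_i}\beta_i(t)x_{n_i}(t)+\tfrac12|x_{n_i}(s_i)-x_{n_i}(s_{i-1})|.$$
At a shared slot $t=s_i$, both $\beta_i(t)$ and $\beta_{i+1}(t)$ are at least $\frac12$, so
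$$\beta_i(t)x_{n_i}(t)+\beta_{i+1}(t)x_{n_{i+1}}(t)\ge\beta(t)\xi(t)+\tfrac12|x_{n_i}(t)-x_{n_{i+1}}(t)|.$$
Summing and applying the triangle inequality gives
$$\sum_i\mathrm{Cost}_{I_i}(x_{n_i})\ge\sum_t\beta(t)\xi(t)+\tfrac12|\xi(s_d)-\xi(s_0)|.\tag{7}$$
By Lemmas 1 and 2,
$$\mathrm{Cost}(x)\ge\Lambda+\sum_{t:\beta(t)>0}\beta(t)\big(\xi(t)+\zeta(t)-1\big)+\tfrac12|\xi(s_d)-\xi(s_0)|.$$
Each term of the sum is non-negative by (6).

In Instance 1, $\xi(s_d)\ge1$, so the cost is at least $\Lambda+\frac12(1-\xi(s_0))$. In Instance 2, $\zeta(s_d)\ge1$, so the term for $s_d$ is at least $\frac12\xi(s_d)$, and the cost is at least $\Lambda+\frac12\xi(s_0)$.

The instances agree up to slot $s_0+K$, so $\xi(s_0)$ is the same in both. One of the two costs is therefore at least $\Lambda+\frac14$. This proves the bound $1+1/(4\Lambda)$.

**Instance for the depth.** Suppose $H\ge1$. Take the interval in Definition 1, with first slot $s$, and a set $S_0$ of $2^H$ resources whose total prices on it are at most 1. Following [1], impose $\sum_{n\in S_i}x_n\ge1$ at slot $s+i(K+1)$, for $i=0,\dots,H$. For $i<H$, split $S_i$ into two halves, and let $S_{i+1}$ be the half on which the algorithm holds less at that slot. This is legitimate because the next constraint is still outside the window.

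The $H$ discarded halves and the singleton $S_H$ are disjoint. The algorithm switches on at least $\frac12$ in each discarded half and at least 1 in $S_H$. Holding the resource in $S_H$ throughout the interval costs at most 2. The ratio is thus at least $(H+2)/4$.

**Combining the bounds.** Let $1+\gamma$ be the maximum in (5). Then $1/\Lambda\le4\gamma$ and $H\le4\gamma+2$. If $H\ge1$, then $\Lambda\le2$, so $2\le16\gamma$. In all cases $H\le20\gamma$, and (5) follows. □

## IV. Price-Adaptive Look-Ahead (PALA)

We now give one algorithm that matches Theorem 1 on all tariffs. It has two stages, one for each term of the bound.

Stage I follows a plan that is optimal for the current window, and then restarts. A restart may force the algorithm to switch on again what an optimal solution would have kept on. Restarts should therefore be unlikely during any cheap run. We achieve this by drawing the restart time uniformly on the scale of relay cost, instead of uniformly in time.

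---

**Algorithm 1: Stage I of PALA**

Set $t_1=1$. For $k=1,2,\dots$:

*Step 1:* At time $t_k$, compute a feasible plan $y^k$ minimizing $\mathrm{Cost}_{[t_k,\min\{t_k+K,T\}]}$, and play $y^k(t_k)$. If $t_k+K\ge T$, follow $y^k$ to the end and stop.

*Step 2:* At time $t_k+1$, slot $e_k=t_k+K+1$ becomes visible. Let $L_k$ be the largest number $2^j$, $j\in\mathbb Z$, such that $2L_k\le\min_{i\le k}\Lambda(t_i,e_i)$.

*Step 3:* If $L_k\le1$, follow $y^k$ through slot $e_k-1$, and use Stage II from slot $e_k$ onward.

*Step 4:* Otherwise, draw $U_k$ uniformly from the real interval $(0,L_k)$, and set
$$t_{k+1}=\min\{s\in[t_k,e_k]:\Lambda(s,e_k)<U_k\}.$$
Then $t_k<t_{k+1}\le e_k$. Follow $y^k$ through slot $t_{k+1}-1$.

---

Stage II is reached only if $\Lambda<4$. Theorem 1 then permits a constant-factor loss, and the remaining task is to avoid repeated wrong guesses. For this purpose, PALA keeps a *stock* of each resource that has recently been cheap.

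The stock is controlled by the convex regularizer
$$\varphi(z;q)=\int_0^z[1-q/u]^+\,du,$$
where $q$ is the previous stock. Its slope never exceeds the true switching-cost coefficient, which is 1. PALA also adds a seed to each stock, favoring the resources that have been cheap for longest. This is what replaces $\log N$ by $H$.

---

**Algorithm 2: Stage II of PALA**

Divide the remaining slots into blocks $B_1,B_2,\dots$ of $K+1$ slots, the last possibly shorter. Each resource has a meter, an age and a stock $q_n$, all initially zero. At the start of block $B_j$:

*Step 1:* Add $p_n(B_j)$ to the meter of each $n$. If the meter exceeds 1, then $n$ *expires* in this block, and its meter, age and stock are reset to zero. Otherwise, $n$ is *live* in this block, and its age increases by 1.

*Step 2:* Rank the live resources by decreasing age, breaking ties arbitrarily. Give the resource $n$ of rank $i$ the weight $\delta_n=1/(i(i+1))$.

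*Step 3:* Solve
$$\min_{y,z\ge0}\ \mathrm{Cost}_{B_j}(y)+\sum_{n\text{ live}}\varphi(z_n;q_n)\tag{8}$$
subject to $y(t)+z\in\mathbb X(t)$ for $t\in B_j$, and $z_n=0$ for expired $n$. Choose a minimizer with $z\ge q$, which is possible because $\varphi(z;q)=0$ for $z\le q$. Let
$$G_j=\mathrm{Cost}_{B_j}(y)+\sum_{n\text{ live}}(z_n-q_n).$$

*Step 4:* Set $q_n\leftarrow z_n+\delta_nG_j$ for each live $n$. Play $y(t)+q$ for $t\in B_j$.

---

PALA is given none of $\Lambda$, $H$ and $r_{\rm co}$. Averaging over the draws, as in Sec. II-B, makes it deterministic.

## V. Competitive Analysis

**Theorem 2:** *For every tariff, every $N\ge1$ and every $K\ge0$,*
$$\mathrm{CR}^{\rm PALA}(P)\le\begin{cases}1+64/\Lambda,&\text{if }\Lambda\ge4,\\ 109+40H,&\text{if }\Lambda<4.\end{cases}$$

Together with Theorem 1, this gives our main result.

**Corollary 1:** *For every tariff with $N\ge5$ and every $K\ge0$,*
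$$1+\frac1{24}\Big(\frac1\Lambda+H\Big)\le\mathrm{CR}^*(P)\le\mathrm{CR}^{\rm PALA}(P)\le1+432\Big(\frac1\Lambda+H\Big).$$

We have not optimized the constants. The proof of Theorem 2 has three steps. We first bound the loss at one restart, then sum these losses, and finally analyze Stage II.

Let $E_k$ be the interval on which $y^k$ is played. Let $\mathcal K$ be the set of episodes $k$ that reach Step 4 of Algorithm 1. These are all episodes of Stage I except the last. For $k\in\mathcal K$, let $W_k=[t_k,e_k]$, set $y^k(e_k)=0$, and define
$$\Delta_k=\kappa_{x^*}(t_{k+1})+\kappa_{y^k}(t_{k+1}).$$

**Step-1 (The loss at one restart).**

*Lemma 3:* Stage I costs at most $\mathrm{OPT}+\sum_{k\in\mathcal K}\Delta_k$. Moreover, for $k\in\mathcal K$, conditionally on the draws before $U_k$,
$$\mathbb E[\Delta_k]\le\frac2{L_k}\mathrm{Cost}_{W_k}(x^*).$$

*Proof:* We first show that, for $k\in\mathcal K$,
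$$\mathrm{Cost}_{E_k}(y^k)\le\mathrm{Cost}_{E_k}(x^*)+\kappa_{y^k}(t_{k+1}).\tag{9}$$
If $t_{k+1}=e_k$, this follows from the optimality of $y^k$. Otherwise, let $F=[t_{k+1},e_k-1]$. Compare $y^k$ with the plan that follows $x^*$ on $E_k$ and $y^k$ on $F$. By (1),
$$\mathrm{Cost}_{E_k}(y^k)+\mathrm{Cost}_F(y^k)-\kappa_{y^k}(t_{k+1})\le\mathrm{Cost}_{E_k}(x^*)+\mathrm{Cost}_F(y^k),$$
which is (9).

The last plan is played in full, so it satisfies (9) without the carry-over term. Summing over the episodes and applying (1) to $x^*$ proves the first claim.

For the second claim, take a run $(n,[s,t])$ inside $W_k$. The event $s<t_{k+1}\le t$ is the event $\Lambda(t,e_k)<U_k\le\Lambda(s,e_k)$. By (3), its probability is at most
$$\Lambda(s,t)/L_k\le\big(1+p_n([s,t])\big)/L_k.$$
By (2), any trajectory $x$ on $W_k$ that is fixed before the draw therefore satisfies $\mathbb E[\kappa_x(t_{k+1})]\le\mathrm{Cost}_{W_k}(x)/L_k$. Apply this to $x^*$ and $y^k$, and use $\mathrm{Cost}_{W_k}(y^k)\le\mathrm{Cost}_{W_k}(x^*)$. □

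**Step-2 (Summing over the windows).**

*Lemma 4:* For every outcome of the draws,
$$\sum_{k\in\mathcal K}\frac2{L_k}\mathrm{Cost}_{W_k}(x^*)\le\min\{8,\,64/\Lambda\}\,\mathrm{OPT}.$$

*Proof:* Suppose $k,k+1\in\mathcal K$ and $L_k=L_{k+1}=L$. If $t_{k+2}\le e_k$, then (3) and monotonicity give
$$\Lambda(t_{k+1},e_{k+1})\le\Lambda(t_{k+1},e_k)+\Lambda(t_{k+2},e_{k+1})<2L.$$
This contradicts the definition of $L_{k+1}$. Hence $t_{k+2}>e_k$. Since $L_k$ is non-increasing, the windows with a given value of $L_k$ and a given parity of $k$ are pairwise disjoint.

Consider one such family. Each of its windows has $p_n(W_k)\ge2L_k-1\ge3$ for all $n$. A run $(n,I)$ that meets $m$ of the windows contains at least $m-2$ of them, so $m\le2+p_n(I)/3$. Its contribution in (2) to the costs of these windows, per unit of weight, is at most
$$m+p_n(I)\le2\big(1+p_n(I)\big).$$
Thus $\mathrm{Cost}_{W_k}(x^*)$ sums to at most $2\,\mathrm{OPT}$ over the family.

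There are two parities, so the sum in the lemma is at most $8\,\mathrm{OPT}\sum_L1/L$. Here $L$ ranges over distinct powers of two with $L\ge2$ and $L>\Lambda/4$. Hence $\sum_L1/L\le\min\{1,8/\Lambda\}$. □

**Step-3 (The cost of Stage II).**

*Lemma 5:* Stage II, started from zero, costs at most $(100+40H)\,\mathrm{OPT}$.

*Proof:* For each resource $n$, partition the blocks into *cycles* by cutting after every block in which $n$ expires. The live blocks of a cycle have total price at most 1. Every cycle of $n$, except possibly its last, has total price greater than 1.

*(a) Reduction to $\sum_jG_j$.* Within a cycle, the stock is non-decreasing over the live blocks and is zero in the expired block. Its cost is therefore at most twice its total increase. Since $\sum_n\delta_n\le1$, the stocks increase in block $j$ by at most $2G_j-\mathrm{Cost}_{B_j}(y)$ in total. By subadditivity, Stage II costs at most $4\sum_jG_j$.

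*(b) Comparison with $x^*$.* For a cycle $C$ of resource $n$, let $u_C$ be the maximum of $x_n^*$ during $C$. Let $Y=\sum_Cu_C$, summed over the cycles of all resources. A run $(n,I)$ meets at most $2+p_n(I)$ cycles of $n$. Decomposing $x^*$ as in (2) gives
$$Y\le2\,\mathrm{OPT}.\tag{10}$$

Fix a block $j$. Below, $q$ denotes the stock used in (8), and $C(n)$ denotes the current cycle of $n$. For live $n$, let $\theta_n$ be the derivative of $\varphi(\cdot\,;q_n)$ at $z_n$. It equals $1-q_n/z_n$ if $q_n>0$, and 1 if $q_n=0$. In both cases,
$$0\le\theta_n\le1,\qquad\theta_nz_n=z_n-q_n.$$
By first-order optimality, $(y,z)$ also minimizes $\mathrm{Cost}_{B_j}(y')+\sum_{n\text{ live}}\theta_nz'_n$ over the feasible set of (8). The minimum value is $G_j$.

One feasible choice takes $z_n'=u_{C(n)}$ and $y'_n=0$ for live $n$, and $y_n'=x_n^*$ for expired $n$. Therefore,
$$G_j\le\sum_{n\text{ expired}}\mathrm{Cost}_{B_j}(x_n^*)+\sum_{n\text{ live}}\theta_nu_{C(n)}.\tag{11}$$
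The term $\mathrm{Cost}_{B_j}(x_n^*)$ exceeds what $x^*$ actually pays for $n$ in that block by at most $u_{C(n)}$. Each cycle has at most one expired block. Thus the first sum in (11) totals at most $\mathrm{OPT}+Y$ over all blocks.

*(c) Old resources receive large seeds.* Call a live resource *old* if its age is at least $H+2$. In a given block, all old resources have total price at most 1 on the latest $H+2$ blocks, including the current one. These blocks contain at least $(H+1)(K+1)+1$ slots. By the definition of $H$, there are fewer than $2^{H+1}$ old resources. They occupy the top ranks, so each has
$$\delta_n\ge\epsilon:=4^{-(H+1)}.$$

Call a block *exceptional* if, after Step 4, some old resource $n$ has stock below $\epsilon u_{C(n)}$. Charge the block to one such cycle $C(n)$. Each block $j$ charged to $C$ raises the corresponding stock by at least $\epsilon G_j$, and the stock is still below $\epsilon u_C$ after the last of them. Hence $G_j$ sums to at most $u_C$ over these blocks, and to at most $Y$ over all exceptional blocks.

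*(d) The other blocks.* Fix a cycle $C$ of resource $n$ with $u=u_C>0$. We bound $\theta_nu$ over its live, non-exceptional blocks, assigning each block to the first applicable case.

1. Resource $n$ is not old. There are at most $H+1$ such blocks, and each contributes at most $u$.
2. We have $q_n<\epsilon u$. There is at most one such block, because the stock is at least $\epsilon u$ afterwards. It contributes at most $u$.
3. We have $z_n\ge2u$. Then $\theta_nu\le\frac12(z_n-q_n)$.
4. We have $\epsilon u\le q_n\le z_n<2u$. Then $\theta_n\le\ln(z_n/q_n)$. The ranges from $q_n$ to $z_n$ in different blocks have disjoint interiors, so these blocks contribute at most $u\ln(2/\epsilon)$ in total.

Let $G$ be the sum of $G_j$ over the non-exceptional blocks. The terms in case 3 total at most $G/2$. Summing (11) gives
$$G\le\mathrm{OPT}+\big(H+3+\ln(2/\epsilon)\big)Y+G/2.$$
Now $\ln(2/\epsilon)=(2H+3)\ln2\le1.4H+2.1$. Adding the exceptional blocks and using (10),
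$$\sum_jG_j\le2\,\mathrm{OPT}+(4.8H+11.2)Y\le(25+10H)\,\mathrm{OPT}.$$
Part (a) completes the proof. □

*Proof of Theorem 2:* Whether $k\in\mathcal K$ is determined before $U_k$ is drawn. Lemmas 3 and 4 therefore bound the expected cost of Stage I by $(1+\min\{8,64/\Lambda\})\,\mathrm{OPT}$. If $\Lambda\ge4$, every $L_k$ is at least 2, and Stage II is never reached. Otherwise, add the bound of Lemma 5. □

## VI. Tightening the Competitive Ratio for Replicated Resources

Corollary 1 leaves a constant factor open. We now remove it in the limit of many copies of each resource, for algorithms that know the tariff.

Call a vector $\mu=(\mu(2),\dots,\mu(T))\ge0$ a *restart schedule* if
$$\sum_{t=s+1}^{s+K+1}\mu(t)\ge1\quad\text{for all }s\in[1,T-K-1].$$
For a run $R=(n,[s,t])$, let $\mu(R)=\mu(s+1)+\dots+\mu(t)$. Define
$$V(P)=\min_{\text{restart schedules }\mu}\ \max_{\text{runs }R}\ \frac{\mu(R)}{g(R)}.\tag{12}$$
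This is a linear program of polynomial size. Let $P^{(M)}$ be the tariff with $M$ copies of each resource of $P$.

**Theorem 3:** *For every tariff and every $K\ge0$, we have $\mathrm{CR}^*(P^{(M)})\le1+V(P)$ for all $M\ge1$, and*
$$\lim_{M\to\infty}\mathrm{CR}^*(P^{(M)})=1+V(P).$$

The uniform schedule $\mu(t)=1/(K+1)$ gives $V(P)\le r_{\rm co}/(K+1)$. The guarantee of AFHC thus corresponds to one feasible point of (12).

*Proof of Theorem 3:* **Upper bound.** Take an optimal $\mu$, let $F(t)=\sum_{s=2}^t\mu(s)$, and draw $U$ uniformly from $(0,1)$. Start an episode at time 1, and at each $t\ge2$ for which $(F(t-1),F(t)]$ contains a point of $U+\mathbb Z$.

A restart occurs at $t$ with probability at most $\mu(t)$, and every episode has at most $K+1$ slots. In each episode, play a cheapest feasible plan started from zero. By (1) and (2), the expected cost is at most
$$\mathrm{OPT}+\sum_t\mu(t)\kappa_{x^*}(t)\le(1+V(P))\,\mathrm{OPT}.$$
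Replication does not change $V$, so this holds for all $M$.

**Lower bound instance.** By linear programming duality, there are a set $\mathcal R$ of runs and weights $\alpha_R>0$ such that
$$\sum_{R\in\mathcal R}\alpha_Rg(R)=1,\qquad\sum_{R\in\mathcal R}\alpha_R\mu(R)\ge V(P)\ \text{ for every restart schedule }\mu.\tag{13}$$

Fix an integer $Q\ge2$, and call the strings $\ell\in\{1,\dots,Q\}^T$ *labels*. For $M\ge|\mathcal R|Q^T$, assign to each pair $(R,\ell)$ its own copy of the resource of $R$, with decision variable $x_{R,\ell}$.

Draw a secret label $\sigma$ uniformly. Call $\ell$ *valid at $t$* if it agrees with $\sigma$ in its first $t$ positions. At each slot $t$ contained in some run of $\mathcal R$, impose
$$\sum_{\ell\text{ valid at }t}\ \min_{R\in\mathcal R:\,R\ni t}\frac{x_{R,\ell}(t)}{\alpha_R}\ge1.\tag{14}$$
This is a finite family of covering constraints, one for each way of selecting a run in every minimum. Holding $\alpha_R$ units of the copy $(R,\sigma)$ during each run $R$ is feasible, so $\mathrm{OPT}\le1$.

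**Online cost.** Fix a deterministic algorithm. Let $z_\ell(t)$ be the term for $\ell$ in (14) divided by the whole sum, and let $z_\ell(t)=0$ for invalid $\ell$. At a slot without constraints, let $z(t)$ be uniform on the valid labels. Then $\sum_\ell z_\ell(t)=1$, and $x_{R,\ell}(t)\ge\alpha_Rz_\ell(t)$ during $R$.

For $\lambda>0$, let $Z_{\ell,\lambda}=\{t:z_\ell(t)>\lambda\}$. Measure the pairs $(\ell,\lambda)$ by counting measure times Lebesgue measure. For each $t$, the pairs with $t\in Z_{\ell,\lambda}$ have measure 1. Let $\hat\mu(t)$ be the measure of the pairs with $\max Z_{\ell,\lambda}=t-1$.

Fix $R=(n,[s,t])\in\mathcal R$. The copies assigned to $R$ incur service cost at least $\alpha_Rp_n([s,t])$. They incur switching cost at least
$$\alpha_R\sum_\ell\max_{u\in[s,t]}z_\ell(u).$$
The last sum is the measure of the pairs whose set meets $[s,t]$. These include two disjoint classes: the pairs whose set contains $t$, and those whose set has its maximum in $[s,t-1]$. The sum is therefore at least $1+\hat\mu(R)$. By (13), the total cost is at least $1+\sum_R\alpha_R\hat\mu(R)$.

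Finally, fix $s\le T-K-1$. If $s\in Z_{\ell,\lambda}$ and $\ell_{s+K+1}\ne\sigma_{s+K+1}$, then $\max Z_{\ell,\lambda}\in[s,s+K]$. The vector $z(s)$ depends only on the first $s+K$ positions of $\sigma$. Hence
$$\mathbb E\sum_{t=s+1}^{s+K+1}\hat\mu(t)\ge1-\frac1Q.$$
Thus $\mathbb E[\hat\mu]/(1-1/Q)$ is a restart schedule. By (13), some $\sigma$ forces a cost of at least $1+(1-1/Q)V(P)$. Letting $Q\to\infty$ proves the theorem. □

## VII. Generalization

*Capacities.* Both upper bounds extend to constraints $x_n(t)\le X_n^{\rm cap}$. Replace each feasible set by the set of points that dominate one of its points, which is again a covering polyhedron. Run the algorithm on these sets and truncate each decision at the capacities. Truncation restores feasibility and does not increase the cost. In particular, the dependence on the capacities and on $\max b_{mn}(t)$ in [1, Theorem 4] is avoided.

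*Unit coefficients.* The basic model of [1] allows only constraints $\sum_{n\in S}x_n(t)\ge1$. Our upper bounds apply to it directly. Theorem 1 also holds in that model if all $w_n$ are equal and the resources come in identical pairs.

To see this, choose the relay using one member of each pair, and let $n'$ denote the twin of $n$. Replace (6) by $x_{n_i}(t)+x_{n_j'}(t)\ge1$ for all legs $i,j$ containing $t$. End Instance 2 with $x_{n_d'}(s_d)\ge1$. Set $\zeta(t)=\min_{j:t\in I_j}x_{n_j'}(t)$. The argument of Appendix A for two legs applies to the twins as well, and (7) for the twins takes the place of Lemma 2. The instance for the depth already has unit coefficients.

## VIII. Case Studies

### A. Time-Invariant Prices

Let $p_n(t)=1/r_n$ with $r_1\ge\dots\ge r_N$, and let $T>(K+1)\log_2N$. Then
$$\Lambda=1+\frac{K+2}{r_1},$$
and $H$ is the largest $h\ge1$ such that $2^h\le N$ and $r_{2^h}\ge h(K+1)+1$, or zero if there is none.

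The coefficient ratio $r_1$ therefore determines when the competitive ratio approaches 1. Whether the competitive ratio is large depends on how many resources have large $r_n$. If only a bounded number have $r_n>K+1$, then PALA is $O(1)$-competitive, however large $r_{\rm co}$ and $N$ are.

### B. Peak Prices

Let $K\ge2$ and $w_n=1$. Let every resource have price $\Pi\ge3$ at the multiples of $K+1$, and price zero otherwise. Every window contains a peak, so $\Lambda>\Pi$. Although $r_{\rm co}=\infty$, Theorem 2 gives
$$\mathrm{CR}^{\rm PALA}(P)\le1+64/\Pi.$$

In contrast, for every $\Pi$, each of AFHC, REG and RLA has ratio at least
$$1+\Big(1-\frac1N\Big)\frac{K-1}{K+1}.\tag{15}$$
To prove this, impose only $\sum_nx_n(1)\ge1$ and $x_{n^*}(K)\ge1$, so that $\mathrm{OPT}=1$.

AFHC and RLA average $K+1$ staggered versions. Of these, $K-1$ begin a new episode in $[2,K]$, so their decisions at time 1 do not depend on $n^*$. Choose $n^*$ to be the resource of which these versions together hold least. The averaged decision then switches on at least $(1-1/N)(K-1)/(K+1)$ units of other resources, in addition to one unit of $n^*$. The same argument applies to REG, whose whole first decision is independent of $n^*$.

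### C. Random Prices

Let the $p_n(t)$ be independent and uniform on $\{0,1\}$, with $\max\{K+2,\log_2N\}\le T\le N$. With probability tending to 1 as $N\to\infty$, we have $r_{\rm co}=\infty$ and
$$\mathrm{CR}^*(P)=1+\Theta\Big(\frac{\log N}{K+1}\Big).$$

For the upper bound, let $b=\lceil3\log_2N\rceil$. With probability at least $1-1/N$, no resource has $b$ consecutive zero prices. A run of cost $g$ then has at most $gb$ slots. Hence $\Lambda\ge(K+1)/b$ and $H\le2b/(K+1)$.

For the lower bound, let $b'=\lfloor\frac13\log_2N\rfloor$. By Chernoff and union bounds, with probability tending to 1, every interval of $b'+1$ slots is free for at least $2^{b'}$ resources. Then $\Lambda\le\lceil(K+1)/b'\rceil$ and $H\ge\lfloor b'/(K+1)\rfloor$. It follows that $1/\Lambda+H\ge b'/(2(K+1))$, and Corollary 1 gives the claim.

## IX. Conclusion and Future Work

For every tariff with at least five resources, the relay cost and the depth determine the excess of the optimal competitive ratio over 1, up to absolute constants. One algorithm attains this bound without seeing prices beyond its window. In the limit of many copies of each resource, the optimal ratio is exactly the value given by the best restart schedule.

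Three questions remain open. First, our lower bound does not cover $2\le N\le4$. Second, for unit-coefficient constraints we have a matching lower bound only under the assumptions of Sec. VII. Third, the constants in Theorem 2 are large, and the exact loss from not knowing the tariff in advance is unknown.

## Appendix A: Proof of Lemma 1

Fix a resource $n$, and list its legs and spans in order of time. We claim that the slots strictly between any two consecutive items have total price at least 1. Two spans are never consecutive, so there are two cases.

*Two legs $i<j$.* Replace legs $i,\dots,j$ by the single leg $(n,[s_{i-1},s_j])$. If $j=i+1$, this strictly lowers the cost, which is impossible for a cheapest relay. Otherwise, it adds $p_n([s_i+1,s_{j-1}-1])$ and saves at least 1. The claim follows from optimality.

*A leg $j$ and a span.* Suppose the leg comes first, the other order being symmetric. Let $t$ be the first slot of the span, so that $\nu(t)=n$. Let $i$ be the first leg containing $t$. By the choice of $\nu(t)$, we have $j\le i-2$, and by the choice of $i$, we have $s_{i-1}<t$.

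Extend leg $j$ to slot $s_{i-1}$ and delete legs $j+1,\dots,i-1$. This adds $p_n([s_j+1,s_{i-1}])$ and saves at least 1. The added slots lie strictly between the leg and the span, so the claim again follows from optimality.

Now let $J$ be an item with first slot $s$. Apart from the initial charge $x_n(s)$, every term of $\mathrm{Cost}_J(x_n)$ is a term of $\mathrm{Cost}(x_n)$. For the first item, the initial charge is covered by the switching costs up to slot $s$.

For a later item, let $m$ be the minimum of $x_n$ on the preceding gap. The service cost on the gap is at least $m$. The switching cost after the slot attaining $m$, up to and including slot $s$, is at least $x_n(s)-m$. Together they cover the initial charge, and no cost is used twice. Summing over the items and the resources proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Following Eisenberg and Gale [9], minimize
$$\Phi(v)-\sum_{t:\beta(t)>0}\beta(t)\ln v_{\nu(t)}(t)$$
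over the non-negative trajectories supported on the spans. Since $\Phi(v)$ is at least each entry of $v$, the objective has compact sublevel sets. A minimizer therefore exists, and it has $v_t>0$ whenever $\beta(t)>0$.

Differentiating along the ray through $v$ gives $\Phi(v)=\sum_t\beta(t)=\Lambda$.

Next, take any $x\ge0$ and restrict it to the spans, which changes neither side of the desired inequality. Compare $v$ with $v+\varepsilon x$. By optimality and the subadditivity of $\Phi$,
$$0\le\varepsilon\,\Phi(x)-\sum_{t:\beta(t)>0}\beta(t)\ln\Big(1+\varepsilon\frac{x_{\nu(t)}(t)}{v_t}\Big).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎
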